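# The exact worst-case Berry-Esséen rate for the kernel density estimator under a negatively associated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider strictly stationary negatively associated sequences with a smooth marginal density $f$, uniformly bounded bivariate densities and $|\operatorname{Cov}(X_1,X_{1+k})|\le\rho_k$, where $k^2\rho_k$ is positive and nonincreasing. Put $N(h)=\min\{k:\rho_k\le h^4\}$. We study the kernel estimator of $f(x)>0$ with bandwidth $h$ and a Lipschitz probability kernel having a first moment, centered at its mean and scaled as for an independent sample. For small $h$ and large $nh$, its worst-case Kolmogorov distance to the normal law has the exact order $\min\{1,(nh)^{-1/2}+hN(h)\}$. Hence the classical normal limit holds uniformly over the class, for all bandwidths with $h_n\to0$ and $nh_n\to\infty$, if and only if $k^4\rho_k\to0$. We also determine the pointwise minimax mean squared error. For $s$ bounded derivatives and $\rho_k=k^{-a}$, $a\ge2$, its order is $n^{-2s/(2s+\max\{1,4/a\})}$. The lower bounds come from a multiscale construction of negatively associated sequences.

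**MSC:** 62G07; 62G20; 60F05; 60E15

**Keywords:** kernel density estimation; Berry-Esséen bound; negative association; minimax rate

## 1 Introduction

For an independent sample, the kernel estimator $f_n(x)$ of a density $f(x)$ is asymptotically normal, with Berry-Esséen rate $(nh_n)^{-1/2}$. It is natural to ask how much dependence this tolerates. Yang and Hu [1] obtained Berry-Esséen bounds under a $\varphi$-mixing sample. They also explained why a negatively associated sample is harder: the kernel is not monotone, so the summands of $f_n(x)$ lose the dependence property, and the monotone parts of the kernel are not integrable. In this paper we show that this obstacle is real, and we measure its effect exactly.

Following Joag-Dev and Proschan [2], a sequence $\{X_n\}_{n\ge1}$ is called negatively associated (NA) if
$$\operatorname{Cov}\big(U(X_i,i\in I),\,V(X_k,k\in J)\big)\le0$$
for all disjoint finite sets $I,J$ and all coordinatewise nondecreasing $U,V$ for which the covariance exists. For sums of monotone functions, such sequences behave at least as well as independent ones in many respects; see Newman [3] and Shao [4].

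For density estimation under an NA sample, Wei [5] studied consistency, and Liang and Baek [6, 7] studied asymptotic normality and Berry-Esséen bounds. The rate in [7] is $O((\log n/n)^{1/6})$ under suitable conditions. Roussas [8] proved asymptotic normality under positive association. Doukhan and Louhichi [9], Ragache and Wintenberger [10] and Bardet *et al.* [11] used covariance bounds for Lipschitz functions. For example, the noncausal central limit theorem in [11] asks for a decay exponent above 5 and a restriction on the bandwidth. Wiroonsri [12] applied Stein's method to sums of NA variables in the Wasserstein distance. These works give sufficient conditions. To our knowledge, it was not known how much covariance decay is necessary for the kernel estimator when the dependence is negative.

We answer this question for stationary NA sequences with a smooth density and bounded bivariate densities. Suppose, for instance, that $|\operatorname{Cov}(X_1,X_{1+k})|\le k^{-a}$ with $a\ge2$.

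- If $a>4$, the worst-case Berry-Esséen rate under the classical scaling is exactly $(nh_n)^{-1/2}+h_n^{1-4/a}$. If $a\le4$, the worst-case distance does not tend to zero (Theorems 3.1 and 3.2).
- If $a<4$, no estimator attains the pointwise minimax rate of an independent sample, and a kernel estimator attains the slower optimal rate (Theorem 3.3).
- If $a<4$, then for any bandwidths with $h_n\to0$ and $nh_n\to\infty$, the classical limit theorem fails for one fixed sequence. If also $h_n\le n^{-a/4}$, that sequence can be chosen so that no normalization gives a normal limit (Theorem 3.4).

The exponent 4 already appears in the standard upper bound for the variance, which ignores the sign of the dependence. Our main task is to construct NA sequences that attain this bound. Section 2 contains the assumptions, the lemmas and this construction. The results and their proofs are in Section 3.

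Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $K$, $s$, $M_0$ and $\{\rho_k\}$, introduced in Section 2, but not on $n$, on the bandwidth or on the law of the sample. We write $A\asymp B$ if $cB\le A\le CB$. Also, $I(\cdot)$ is the indicator, $t_+=\max\{t,0\}$, and $Z$ is a standard normal variable with distribution function $\Phi$.

## 2 Some assumptions and lemmas

Fix a point $x$, an integer $s\ge1$, a constant $M_0$, and positive numbers $\rho_k$ such that
$$k^2\rho_k\ \text{ is nonincreasing in } k\ge1. \tag{2.1}$$

(A$_1$) $K$ is a Lipschitz probability density with $\int|t|K(t)\,dt<\infty$.

(A$_2$) $\{X_n\}_{n\ge1}$ is strictly stationary, NA and square integrable. Its marginal density satisfies $f(x)\ge1/M_0$ and $\|f^{(r)}\|_\infty\le M_0$ for $0\le r\le s$. Every pair $(X_1,X_{1+k})$, $k\ge1$, has a density bounded by $M_0$.

(A$_3$) $|\operatorname{Cov}(X_1,X_{1+k})|\le\rho_k$ for all $k\ge1$.

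The Gaussian and Epanechnikov kernels satisfy (A$_1$). Since $f$ is bounded, the condition on pairs is equivalent, up to the constant, to the one used in [1].

Let $\mathcal P$ be the class of laws satisfying (A$_2$) and (A$_3$). By translation we take $x=0$ in all constructions. Fix a compactly supported $C^\infty$ density $f_0\le1/4$ that equals $1/4$ on $[-1,1]$. For the lower bounds we assume
$$M_0\ge8+\max_{r\le s}\|f_0^{(r)}\|_\infty. \tag{2.2}$$

For a bandwidth $h=h_n\in(0,1]$, define
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \sigma^2=f(x)\int K^2(t)\,dt,$$
$$T_n=\frac{\sqrt{nh}\,(f_n(x)-Ef_n(x))}{\sigma},\qquad \Delta_n=\sup_t|P(T_n\le t)-\Phi(t)|.$$
Put $\gamma=(nh)^{-1/2}$ and $Y_i=\gamma\sigma^{-1}K((x-X_i)/h)$, so that $T_n=\sum_{i\le n}(Y_i-EY_i)$. By (A$_1$) and (A$_2$), for $i\ne k$,
$$0\le Y_i\le C\gamma,\qquad EY_i\le C\gamma h,\qquad EY_iY_k\le C\gamma^2h^2,\qquad \kappa:=nEY_1^2=1+O(h). \tag{2.3}$$

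The dependence enters our results through
$$N(h)=\min\{k\ge1:\rho_k\le h^4\}.$$
This function is nonincreasing and tends to infinity as $h\to0$. From (2.1) we get
$$N(h)\le Ch^{-2},\qquad N(h/2)\le4N(h),\qquad \sum_{k\ge N(h)}\rho_k\le2h^4N(h). \tag{2.4}$$

We first quote two known results.

**Lemma 2.1** (Chen *et al.* [13], Lemma 2.4) *Let $g:\mathbb R\to[0,1]$ be Lipschitz. The bounded solution of $\psi'(t)-t\psi(t)=g(t)-Eg(Z)$ satisfies $\|\psi\|_\infty\le\sqrt{\pi/2}$, $\|\psi'\|_\infty\le2$ and $\|\psi''\|_\infty\le2\|g'\|_\infty$.*

**Lemma 2.2** (Gaussian covariance identity; see Houdré *et al.* [14]) *Let $G$ be a Gaussian vector with nonsingular covariance matrix $\Sigma$. For $0\le t\le1$, let $\widetilde G$ be a copy of $G$, jointly Gaussian with it, with cross-covariance $t\Sigma$. Write $E_t$ for the corresponding expectation. Then, for Lipschitz $U$ and $V$,*
$$\operatorname{Cov}(U(G),V(G))=\int_0^1E_t\big\langle\Sigma\nabla U(G),\nabla V(\widetilde G)\big\rangle\,dt.$$

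The next lemma is a variant of the covariance inequalities of Newman [3] and Bulinski and Shabanovich [15]. The integral representation in its proof is familiar from supermodular ordering; see Christofides and Vaggelatou [16].

**Lemma 2.3** *Let $\{X_n\}$ be NA and square integrable, let $J$ be finite with $i\notin J$, and let $X'$ be a copy of $X_i$ independent of the sequence. Suppose that $\Psi(t,z)$, $z\in\mathbb R^J$, is absolutely continuous in $t$, that $\partial_t\Psi$ is bounded, and that $\partial_t\Psi(t,\cdot)$ is $L_k$-Lipschitz in $z_k$. Then*
$$|E\Psi(X_i,X_J)-E\Psi(X',X_J)|\le\sum_{k\in J}L_k|\operatorname{Cov}(X_i,X_k)|.$$

*Proof* By Fubini's theorem, the difference equals $\int\operatorname{Cov}(I(X_i>t),\partial_t\Psi(t,X_J))\,dt$. Both functions $\sum_kL_kz_k\pm\partial_t\Psi(t,z)$ are nondecreasing in $z$. So NA bounds the absolute value of the integrand by $-\sum_kL_k\operatorname{Cov}(I(X_i>t),X_k)$. The integral of this expression is $-\sum_kL_k\operatorname{Cov}(X_i,X_k)$. □

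**Lemma 2.4** *Assume* (A$_2$) *and* (A$_3$)*. Let $K$ be any Lipschitz integrable function and put $K_i=K((x-X_i)/h)$. Then*
$$\Big|\operatorname{Var}\Big(\sum_{i=1}^nK_i\Big)-nEK_1^2\Big|\le Cnh^2N(h).$$

*Proof* We split the lags in the usual way, as in [1]. We have $(EK_1)^2\le Ch^2$. For $1\le k<N(h)$, use $|\operatorname{Cov}(K_1,K_{1+k})|\le Ch^2$, which follows from (A$_2$). For $k\ge N(h)$, Lemma 2.3 gives the bound $Ch^{-2}\rho_k$, and we sum by (2.4). □

We now construct the extremal sequences. The idea is to let the density fluctuate slowly in time inside a small window. By itself this creates positive dependence. We cancel it with a faster Gaussian layer, which acts on a wider window and is negatively correlated at long lags. The positive correlations of that layer at short lags are cancelled by a still faster layer, and so on. Long lags then involve only narrow windows, which keeps the covariances small.

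The parameters are
$$\ell=4^m\ (m\ge1),\qquad 0<w\le\tfrac12,\qquad \ell w^2\le1,\qquad 0\le\mu\le1,\qquad 0<\varepsilon\le\tfrac1{24}. \tag{2.5}$$
For $0\le j\le m$, put
$$w_j=2^{m-j}w,\qquad \delta_j=w_j/9,\qquad \Lambda_j(k)=4^{-j}\big(1-4^{-j}|k|\big)_+\quad(k\in\mathbb Z).$$
The Fourier series of $\Lambda_j$ is $|4^{-j}\sum_{k=0}^{4^j-1}e^{ik\omega}|^2$. Passing from $j$ to $j+1$ multiplies it by $|\frac14\sum_{k=0}^3e^{i4^jk\omega}|^2$, which is less than 1 almost everywhere. Hence
$$\Gamma_j=\delta_0^2(\Lambda_j-\Lambda_{j+1})\quad(0\le j<m),\qquad \Gamma_m=\delta_0^2\Lambda_m$$
are strictly positive definite.

Let $\{G_i^j\}_{i\ge1}$, $0\le j\le m$, be independent stationary Gaussian sequences with covariance functions $\Gamma_j$. They are centered for $j<m$. The last one is
$$G_i^m=\delta_mH_i,\qquad H_i=\mu+\ell^{-1/2}(\xi_i+\dots+\xi_{i+\ell-1}), \tag{2.6}$$
with independent standard normal $\xi_i$. Then $\operatorname{Var}G_i^j\le\delta_j^2$, and the vectors $G_i=(G_i^0,\dots,G_i^m)$ form an $(\ell-1)$-dependent sequence $G$.

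Fix a $C^\infty$ function $b$ supported in $[-1,1]$, with $0\le b\le1$, $|b'|\le1$, and $b'>0$ on $[-\frac12,\frac12]$. Put $\beta(y)=\min\{1,(2-2|y|)_+\}$ and $S_\tau(t)=\operatorname{sgn}(t)(|t|-\tau)_+$. Define the thresholds
$$\tau_0(y)=(|y|-w_0)_+,\qquad \tau_j(y)=\min\{(|y|-w_j)_+,\,w_j\}\quad(1\le j<m).$$
For $g=(g_0,\dots,g_m)$, define recursively
$$\begin{aligned}
u_m(y,g)&=\delta_m\,b(y/w)\tanh(g_m/\delta_m),\\
u_j(y,g)&=S_{\tau_j(y)}\big(g_j+u_{j+1}(y,g)\big),\qquad j=m-1,\dots,0,\\
u(y,g)&=\beta(y)\tanh u_0(y,g).
\end{aligned}\tag{2.7}$$

The function $S_\tau(t)$ is 1-Lipschitz in each of $\tau$ and $t$. As functions of $y$, the terms $\tau_0,\dots,\tau_{m-1},u_m$ are 1-Lipschitz and vary on disjoint sets. So $u_0$ is 1-Lipschitz in $y$, and $u$ is 3-Lipschitz in $y$. Moreover, $u$ is odd in $g$ and vanishes for $|y|\ge1$. Therefore
$$f(y\mid g)=f_0(y)+\varepsilon\,\partial_yu(y,g)$$
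is a probability density, and
$$\tfrac12f_0\le f(\cdot\mid g)\le\tfrac32f_0. \tag{2.8}$$

Given $G$, let the $X_i$ be independent with densities $f(\cdot\mid G_i)$. We call $\{X_i\}$ the *cascade sequence*. It is bounded and strictly stationary, and its bivariate densities are at most 1.

**Lemma 2.5** *The cascade sequence is NA. Its covariances vanish at lags $k\ge\ell$, and, with an absolute constant $C$,*
$$|\operatorname{Cov}(X_1,X_{1+k})|\le C\varepsilon^2\ell^2w^4k^{-2},\qquad 1\le k<\ell. \tag{2.9}$$
*In particular, if $w=Rh$ and $\ell\le N(h)$, then* (A$_3$) *holds whenever $\varepsilon$ is below a constant depending only on $R$.*

*Proof* Put $d_j=\partial u/\partial g_j$. For every $y$ and almost every $g$, the chain rule gives
$$d_j=\beta(y)\tanh'(u_0)\prod_{l=0}^jI\big(|g_l+u_{l+1}|>\tau_l(y)\big),\qquad j<m, \tag{2.10}$$
and $d_m=d_{m-1}b(y/w)\tanh'(g_m/\delta_m)$. Hence
$$1\ge d_0\ge d_1\ge\dots\ge d_m\ge0. \tag{2.11}$$

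Let $I,J$ be disjoint finite sets, and let $U,V$ be smooth and nondecreasing. Put $\bar U(G)=E[U(X_I)\mid G]$ and $\bar V(G)=E[V(X_J)\mid G]$. By conditional independence, $\operatorname{Cov}(U(X_I),V(X_J))=\operatorname{Cov}(\bar U,\bar V)$.

For a smooth function $\phi$ of one variable,
$$\int\phi(y)f(y\mid g)\,dy=\int\phi(y)f_0(y)\,dy-\varepsilon\int\phi'(y)u(y,g)\,dy.$$
It follows that $\bar U$ is Lipschitz and that, almost everywhere, for $i\in I$,
$$\frac{\partial\bar U}{\partial G_i^j}=-\varepsilon\int p_i(y,G)\,d_j(y,G_i)\,dy,\qquad p_i(y,G)=E\big[\partial_iU(y,X_{I\setminus\{i\}})\mid G\big]\ge0.$$
The weight $p_i$ does not depend on $j$. The same formula holds for $\bar V$ with weights $q_k\ge0$, $k\in J$. Write $\pi_j=d_j(y,G_i)\,d_j(z,\widetilde G_k)$. By Lemma 2.2,
$$\operatorname{Cov}(\bar U,\bar V)=\varepsilon^2\sum_{i\in I,\,k\in J}\int_0^1E_t\iint p_i(y,G)\,q_k(z,\widetilde G)\sum_{j=0}^m\Gamma_j(i-k)\pi_j\,dy\,dz\,dt. \tag{2.12}$$
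Since $i\ne k$, we have $\Lambda_0(i-k)=0$. Summation by parts and (2.11) give
$$\sum_{j=0}^m\Gamma_j(i-k)\pi_j=-\delta_0^2\sum_{j=1}^m\Lambda_j(i-k)(\pi_{j-1}-\pi_j)\le0. \tag{2.13}$$
So the covariance is nonpositive. The finite-dimensional laws have densities, so truncation and mollification extend this to general nondecreasing $U,V$. Thus the sequence is NA.

We turn to (2.9). Put $B_j=\int d_j(y,G_1)\,dy$. Taking $U$ and $V$ to be single coordinates in (2.12), and using (2.13) and the Cauchy-Schwarz inequality, we get
$$|\operatorname{Cov}(X_1,X_{1+k})|\le\varepsilon^2\delta_0^2\sum_{j=1}^m\Lambda_j(k)\,EB_{j-1}^2. \tag{2.14}$$
We claim that
$$\|B_j\|_2\le Cw_j,\qquad 0\le j<m. \tag{2.15}$$

Put $Z_r=|G_1^r|/\delta_r$ for $r<m$, $Z_m=1$, and $A_i=\sum_{r=i}^m\delta_rZ_r$. Then $|G_1^i+u_{i+1}(y,G_1)|\le A_i$ for all $y$. For $0\le l\le j$, let
$$\Omega_{l,j}=\{A_i>w_i\text{ for all }l<i\le j\}.$$
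Suppose that $d_j(y,G_1)>0$. By (2.10), $|y|<w_0+A_0$. If also $|y|\ge w_l$, then $\tau_i(y)=w_i$ for $l<i\le j$, so $\Omega_{l,j}$ occurs. Consequently,
$$B_j\le2w_j+2\sum_{l=1}^jw_lI(\Omega_{l,j})+2A_0I(\Omega_{0,j}). \tag{2.16}$$

Let $l<j$. Summing the inequalities $A_i/\delta_i>9$ over $l<i\le j$ shows that, on $\Omega_{l,j}$,
$$\sum_r\alpha_rZ_r>9(j-l),\qquad\text{where}\quad\alpha_r=\sum_{l<i\le\min\{j,r\}}2^{i-r}.$$
Here $0\le\alpha_r\le2$ and $\sum_r\alpha_r\le2(j-l)$. The $Z_r$ are independent and $Ee^{2Z_r}\le2e^2$. By the Markov and Jensen inequalities,
$$P(\Omega_{l,j})\le e^{-9(j-l)}\prod_r(2e^2)^{\alpha_r/2}\le(2e^{-7})^{j-l}\le2^{-8(j-l)}.$$
Since $w_l=2^{j-l}w_j$ and $\|A_0\|_4\le Cw_0$, (2.16) yields
$$\|B_j\|_2\le2w_j+2w_j\sum_{l=1}^j2^{-3(j-l)}+Cw_04^{-j}\le Cw_j.$$
This proves (2.15).

By (2.14) and (2.15), the absolute covariance is at most $C\varepsilon^2w_0^4\sum_{j\le m,\,4^j>k}16^{-j}$. This vanishes for $k\ge\ell$, and it gives (2.9) because $w_0^4=\ell^2w^4$.

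Finally, if $k<\ell\le N(h)$, then (2.1) gives $k^2\rho_k\ge(\ell-1)^2\rho_{\ell-1}\ge\ell^2h^4/4$. For $w=Rh$, the right side of (2.9) is therefore at most $4C\varepsilon^2R^4\rho_k$. □

For $|y|\le w$ all thresholds vanish, so
$$u(y,G_i)=\tanh\big(W_i+\delta_mb(y/w)\tanh H_i\big),\qquad W_i=\sum_{j<m}G_i^j. \tag{2.17}$$
The variable $W_i$ is centered normal, is independent of $H_i$, and has variance at most $\delta_0^2\le1$. Put $Q(t)=E\tanh(W_1+t)$. Then $Q$ is odd, each of its derivatives is bounded by an absolute constant, and $Q'\ge c$ on $[-1,1]$ with an absolute $c>0$.

**Lemma 2.6** *Let $f^{[\mu]}$ be the marginal density of the cascade sequence. Then $f^{[0]}=f_0$, and*
$$\big\|(f^{[\mu]}-f_0)^{(r)}\big\|_\infty\le C\varepsilon\mu w^{-r}\quad(0\le r\le s),\qquad f^{[\mu]}(0)-f_0(0)\ge c\varepsilon\mu.$$

*Proof* For $|y|\ge w$, $u(y,G_1)$ is an odd function of the centered vector $(G_1^0,\dots,G_1^{m-1})$, so its mean is zero. Put $D(y,\theta)=Q(\delta_m\theta b(y/w))$. By (2.17) and the oddness of $Q$, for every $y$,
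$$Eu(y,G_1)=ED(y,\tanh(Z+\mu))=E\big[D(y,\tanh(Z+\mu))-D(y,\tanh Z)\big].$$
Since $\delta_m=w/9$, we have $|\partial_\theta\partial_y^{r+1}D|\le Cw^{-r}$ for $|\theta|\le1$. As $f^{[\mu]}-f_0=\varepsilon\,\partial_yEu(y,G_1)$, this proves the first two assertions.

The function $\chi(z)=\tanh z\cdot Q'(\delta_mb(0)\tanh z)$ is odd, and $\chi(z)\ge c\tanh z$ for $z\ge0$. Hence
$$f^{[\mu]}(0)-f_0(0)=\frac{\varepsilon b'(0)}9\int_0^\infty\chi(z)\big[\Phi'(z-\mu)-\Phi'(z+\mu)\big]\,dz\ge c\varepsilon\mu.\qquad\square$$

**Lemma 2.7** *Assume* (A$_1$)*. For a cascade sequence with $\mu=0$ and $\ell\le n$, the variable $M_n=E(T_n\mid G)$ is symmetric, and*
$$|M_n|\le C\sqrt{nh},\qquad\|M_n\|_4\le C\sqrt{h\ell}. \tag{2.18}$$
*There is $R\ge1$, depending only on $K$, such that if $w=Rh$, then*
$$EM_n^2\ge c\varepsilon^2h\ell. \tag{2.19}$$

*Proof* We have $M_n=\sum_{i\le n}e_i$, where
$$e_i=\frac{\varepsilon\gamma h}{\sigma}\int K(-t)\,\partial_yu(ht,G_i)\,dt.$$
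Each $e_i$ is an odd function of $G_i$, and $|e_i|\le C\gamma h$. This gives the symmetry and the first bound in (2.18). Each residue class modulo $\ell$ contributes at most $2n/\ell$ independent centered terms. So $\|M_n\|_4\le C\ell\sqrt{n/\ell}\,\gamma h=C\sqrt{h\ell}$.

By (2.17), for $|y|\le w/2$,
$$E[H_1\partial_yu(y,G_1)]=\tfrac19b'(y/w)\,E\big[H_1\tanh H_1\cdot Q'(\delta_mb(y/w)\tanh H_1)\big]\ge c_1,$$
where $c_1>0$ is absolute. For the remaining $y$, the left side is at least $-3$. Choose $R$ so that $\int_{|t|>R/2}K\le\min\{1/2,c_1/12\}$. For $w=Rh$ we then have $Ee_1H_1\ge c\varepsilon\gamma h$.

Let $\bar H=\sum_{k\le n}H_k$. Since $E(H_k\mid G_i)=\operatorname{Cov}(H_i,H_k)H_i$, we get $EM_n\bar H=E(e_1H_1)\operatorname{Var}\bar H$. Also,
$$\operatorname{Var}\bar H=\sum_{|k|<\ell}(n-|k|)(1-|k|/\ell)\ge cn\ell.$$
The Cauchy-Schwarz inequality gives $EM_n^2\ge(Ee_1H_1)^2\operatorname{Var}\bar H\ge c\varepsilon^2h\ell$. □

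## 3 Main results

**Theorem 3.1** *Let* (2.1) *and* (A$_1$)-(A$_3$) *hold. Then, for all $n\ge1$ and $0<h\le1$,*
$$\Delta_n\le C\big\{(nh)^{-1/2}+hN(h)\big\}. \tag{3.1}$$
*The same bound holds for $(f_n(x)-Ef_n(x))/\sqrt{\operatorname{Var}f_n(x)}$ whenever this variance is positive.*

*Proof* Write $N=N(h)$ and $\eta=hN$. We may assume $\gamma+\eta\le1$. By (2.3) and Lemma 2.4,
$$ET_n^2=1+O(\eta). \tag{3.2}$$
Fix $z$. Let $g$ equal 1 on $(-\infty,z]$, equal 0 on $[z+\gamma,\infty)$, and be linear in between. The function $\psi$ of Lemma 2.1 satisfies
$$\|\psi\|_\infty+\|\psi'\|_\infty+\gamma\|\psi''\|_\infty\le C. \tag{3.3}$$

Let $Y'$ be a copy of $Y_1$ independent of the sample. For $i\le n$, put
$$U_i=\sum_{k\le n,\ 0<|k-i|<N}Y_k,\qquad T^{(i)}=T_n-Y_i-U_i.$$
Then $T^{(i)}$ depends only on the $X_k$ with $|k-i|\ge N$. By (2.3),
$$\big|EY_i\psi(T_n)-EY_i\psi(T^{(i)}+Y_i)\big|\le CEY_iU_i\le CN\gamma^2h^2. \tag{3.4}$$

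Next put $y(t)=\gamma\sigma^{-1}K((x-t)/h)$, and apply Lemma 2.3 to $\Psi=y(t)\psi(T^{(i)}+y(t))$. Here
$$\partial_t\Psi=y'(t)\big[\psi(T^{(i)}+y(t))+y(t)\psi'(T^{(i)}+y(t))\big].$$
By (3.3), this is $C(\gamma/h)^2$-Lipschitz in each $X_k$. So (2.4) gives
$$\big|EY_i\psi(T^{(i)}+Y_i)-EY'\psi(T^{(i)}+Y')\big|\le C\frac{\gamma^2}{h^2}\sum_{k\ge N}\rho_k\le CN\gamma^2h^2. \tag{3.5}$$
By independence and (2.3),
$$\big|EY'\psi(T^{(i)}+Y')-EY'\psi(T_n+Y')\big|\le C\,EY'\,E(Y_i+U_i)\le CN\gamma^2h^2. \tag{3.6}$$

We sum (3.4)-(3.6) over $i$ and subtract $nEY'E\psi(T_n)$. Since $nN\gamma^2h^2=\eta$,
$$ET_n\psi(T_n)=nE\big[Y'\{\psi(T_n+Y')-\psi(T_n)\}\big]+O(\eta).$$
Let $\zeta$ be independent of the sample, with law given by $E\phi(\zeta)=\kappa^{-1}n\int_0^1E[Y'^2\phi(tY')]\,dt$. Then $0\le\zeta\le C\gamma$, and the main term above equals $\kappa E\psi'(T_n+\zeta)$. With $T^*=T_n+\zeta$ and $\kappa=1+O(h)$, we obtain
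$$ET_n\psi(T_n)=E\psi'(T^*)+O(\eta).$$

Thus $T^*$ acts as an approximate zero-bias transform of $T_n$, in the sense of Goldstein and Reinert [17]. We finish as for bounded couplings in [13, Chapter 5]. Stein's equation at $T^*$, together with (3.2) and (3.3), gives
$$|Eg(T^*)-Eg(Z)|\le E|T_n\psi(T_n)-T^*\psi(T^*)|+C\eta\le C\gamma(1+E|T_n|)+C\eta\le C(\gamma+\eta).$$
We also have $P(T_n\le z-C\gamma)\le Eg(T^*)\le P(T_n\le z+\gamma)$ and $|Eg(Z)-\Phi(z)|\le\gamma$. Since $z$ is arbitrary, (3.1) follows.

The last assertion follows from (3.1) and (3.2) when $\eta$ is small, and it is trivial otherwise. □

**Theorem 3.2** *Let* (2.1), (2.2) *and* (A$_1$) *hold. There are positive constants $h_0$ and $C_0$ such that, for $h\le h_0$ and $nh\ge C_0$,*
$$\sup_{P\in\mathcal P}\Delta_n\asymp\min\big\{1,\ (nh)^{-1/2}+hN(h)\big\}. \tag{3.7}$$
*The lower bound holds already among the finitely dependent members of $\mathcal P$ with marginal density $f_0$.*

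*Proof* The upper bound is Theorem 3.1. Let $\Delta^*$ be the supremum of $\Delta_n$ over the smaller class.

First take an independent sample from $f_0$. Uniformly for $t\in[\frac12,1]$, Taylor's formula gives
$$\log Ee^{itT_n}=-\frac{t^2}2n\operatorname{Var}Y_1-\frac{it^3}6nE(Y_1-EY_1)^3+O(\gamma^2).$$
Here $n\operatorname{Var}Y_1=1+O(h)$ and $nE(Y_1-EY_1)^3=\gamma\{\sigma^{-3}f_0(0)\int K^3+O(h)\}$. For small $h$ and $\gamma$, it follows that $E\sin(tT_n)\le-c\gamma$ on this interval.

Let $\omega$ be a smooth probability density supported in $[\frac12,1]$, and put $q(y)=\int\sin(ty)\omega(t)\,dt$. This is an odd Schwartz function. Hence
$$c\gamma\le|Eq(T_n)-Eq(Z)|\le\Delta_n\int|q'|,$$
which shows that
$$\Delta^*\ge c\gamma. \tag{3.8}$$

Next take the cascade sequence with $\mu=0$ and $w=Rh$, where $R$ comes from Lemma 2.7. Fix $\varepsilon$ as in Lemma 2.5. Let $\ell$ be the largest power of 4 not exceeding $\min\{N(h),\eta_0/h\}$, where $\eta_0\in(0,1]$ will be chosen below. For small $h$ and $nh\ge1$, (2.5) holds and $\ell\le n$. By Lemmas 2.5 and 2.6, the law belongs to $\mathcal P$ and has marginal density $f_0$.

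Put $v^2=\operatorname{Var}(T_n\mid G)$. By (2.8),
$$v^2=\sum_{i=1}^nE(Y_i^2\mid G)+O(h)\ge\kappa/2-Ch\ge1/4.$$
The sum has mean $\kappa$, and its terms are $(\ell-1)$-dependent and bounded by $C/n$. Since $h\ell\le1$,
$$E|v^2-1|\le C\big(h+\sqrt{\ell/n}\big)\le C(h+\gamma).$$
Given $G$, the $Y_i$ are independent and bounded by $C\gamma$. The classical Berry-Esséen inequality therefore yields
$$P(T_n\le1)=E\Phi\Big(\frac{1-M_n}v\Big)+O(\gamma)=E\Phi(1-M_n)+O(\gamma+h).$$
We have $EM_n=0$ and $\Phi''(1)\ne0$. By Taylor's formula and Lemma 2.7,
$$|E\Phi(1-M_n)-\Phi(1)|\ge ch\ell-C(h\ell)^{3/2}.$$
These constants do not depend on $\eta_0$. Choose $\eta_0$ so small that the right side is at least $ch\ell/2$. Since $\ell\to\infty$ as $h\to0$, the error $O(h)$ is absorbed for $h\le h_0$. Thus
$$\Delta^*\ge ch\ell-C\gamma. \tag{3.9}$$
A suitable convex combination of (3.8) and (3.9) gives $\Delta^*\ge c(\gamma+h\ell)$. Finally, $h\ell\ge\frac14\min\{hN(h),\eta_0\}$. □

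The next theorem shows that no other estimator can avoid the effect of $N(h)$.

**Theorem 3.3** *Let* (2.1) *and* (2.2) *hold. For all large $n$,*
$$\inf_{\hat f}\sup_{P\in\mathcal P}E\big(\hat f-f(x)\big)^2\asymp r_n:=\inf_{0<h\le1}\Big\{h^{2s}+\frac1{nh}+\frac{N(h)}n\Big\}, \tag{3.10}$$
*where the first infimum is over all estimators based on $X_1,\dots,X_n$. The rate is attained by a kernel estimator with a possibly signed kernel. In particular, if $\rho_k=k^{-a}$, then*
$$r_n\asymp\begin{cases}n^{-2s/(2s+1)},&a\ge4,\\ n^{-2s/(2s+4/a)},&2\le a\le4.\end{cases}$$

*Proof* Take a compactly supported Lipschitz kernel with integral 1 whose moments of orders $1,\dots,s-1$ vanish. The bias is $O(h^s)$. By Lemma 2.4, the variance is at most $C(h^{-1}+N(h))/n$. This proves the upper bound.

For the lower bound we use Le Cam's two-point inequality (Tsybakov [18], Section 2.2 and Theorem 2.2). Suppose that two laws of the sample have Kullback-Leibler divergence at most $C$, and that their values of $f(x)$ differ by $\theta$. Then every estimator has mean squared error at least $c\theta^2$ under one of them.

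First put $t=n^{-1/(2s+1)}$, and take independent samples from $f_0$ and from $f_0+ct^sb'(\cdot/t)$. For small $c$ both laws belong to $\mathcal P$, and the divergence is at most $Cnt^{2s+1}=C$. So the minimax risk is at least $ct^{2s}$.

Next, for large $n$, choose $w\in\{2^{-1},2^{-2},\dots\}$ with
$$N(w)\le nw^{2s},\qquad N(w/2)>n(w/2)^{2s}.$$
Let $\ell$ be the largest power of 4 not exceeding $\min\{N(w),w^{-2}\}$. Then $w\to0$ and $\ell\to\infty$ as $n\to\infty$. By (2.4),
$$cnw^{2s}\le\ell\le nw^{2s}.$$
Compare the cascade sequences with shifts 0 and $\mu=\sqrt{\ell/n}\le w^s$. For a small fixed $\varepsilon$, Lemmas 2.5 and 2.6 show that both belong to $\mathcal P$ and that their densities at 0 differ by at least $cw^s$.

By (2.6), the second sample is obtained from the same mechanism as the first after adding $\mu/\sqrt\ell$ to each of $\xi_1,\dots,\xi_{n+\ell-1}$. The divergence is therefore at most
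$$(n+\ell-1)\frac{\mu^2}{2\ell}\le1.$$
So the minimax risk is also at least $cw^{2s}$.

Taking $h=\max\{t,w\}$ in the definition of $r_n$ gives $r_n\le3\max\{t,w\}^{2s}$, which proves (3.10). For $\rho_k=k^{-a}$, use $N(h)=\lceil h^{-4/a}\rceil$. □

**Corollary 3.1** *Let* (2.1), (2.2) *and* (A$_1$) *hold.*

(i) *We have $\sup_{P\in\mathcal P}\Delta_n\to0$ for all bandwidths with $h_n\to0$ and $nh_n\to\infty$ if and only if $k^4\rho_k\to0$.*

(ii) *The minimax risk in* (3.10) *is $O(n^{-2s/(2s+1)})$ if and only if $k^4\rho_k$ is bounded.*

*Proof* If $k=N(h)-1\ge1$, then $(hk)^4<k^4\rho_k$. If $h=\rho_k^{1/4}$, then $N(h)=k$ and $(hN(h))^4=k^4\rho_k$. So, as $h\to0$, the quantity $hN(h)$ tends to zero, or stays bounded, exactly when $k^4\rho_k$ does so as $k\to\infty$.

Part (i) now follows from Theorem 3.2, because $h_n$ may run slowly through any given null sequence. In (ii), sufficiency follows by taking $h=n^{-1/(2s+1)}$ in (3.10). For necessity, let $h\to0$ along a sequence with $hN(h)\to\infty$, and put $n=\lceil N(h)h^{-2s}\rceil$. Then $r_n\ge\min\{h^{2s},N(h)/n\}\ge h^{2s}/2$, while $nh^{2s+1}\to\infty$. □

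In the lower bounds above, the unfavorable law may change with $n$. The last theorem gives a single law.

**Theorem 3.4** *Let* (2.1), (2.2) *and* (A$_1$) *hold. Suppose that $h_n\to0$, $nh_n\to\infty$ and $\limsup_nh_nN(h_n)=\infty$.*

(i) *There is a law in $\mathcal P$, with marginal density $f_0$, under which $T_n$ is not bounded in probability.*

(ii) *If $N(h_n)\ge n$ for infinitely many $n$, this law can be chosen so that $(f_n(x)-a_n)/b_n$ does not converge in distribution to $Z$ for any constants $a_n$ and $b_n>0$.*

*Proof* Fix $R$ and $\varepsilon$ as in the proof of Theorem 3.2. For large $n$, let $\ell(n)$ be the largest power of 4 not exceeding $\min\{n,N(h_n),(Rh_n)^{-2}\}$. By (2.4), $\ell(n)\ge c\min\{n,N(h_n)\}$. So we can choose large integers $n_r$ with
$$h_{n_r}\ell(n_r)\ge8^r,\qquad n_r\ge8^rn_{r-1}. \tag{3.11}$$
In case (ii), we choose them so that also $N(h_{n_r})\ge n_r$.

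Let $X^{(r)}$, $r\ge1$, be independent cascade sequences with $\ell=\ell(n_r)$, $w=Rh_{n_r}$ and $\mu=0$. Let $J_1,J_2,\dots$ be independent labels with $P(J_i=r)=2^{-r}$, independent of these sequences. Put $X_i=X_i^{(J_i)}$.

Given the labels, $\{X_i\}$ is a union of independent NA families, and hence is NA by [2]. For functions of disjoint sets of coordinates, the conditional means depend on disjoint sets of labels, so they are independent. Therefore $\{X_i\}$ is NA. It is stationary, has marginal density $f_0$, and has bivariate densities at most 1. Its covariance at lag $k\ge1$ is $\sum_r4^{-r}\operatorname{Cov}(X_1^{(r)},X_{1+k}^{(r)})$. Thus its law belongs to $\mathcal P$.

Given all the Gaussian variables, the $X_i$ are independent. Hence
$$T_n=\sum_{q\ge1}2^{-q}M_n^{(q)}+V_n,\qquad EV_n^2\le nEY_1^2\le C, \tag{3.12}$$
where $M_n^{(q)}$ is the conditional mean of Lemma 2.7 for the $q$th cascade. These variables are independent and symmetric, and they are bounded by $C\sqrt{nh_n}$. The proofs of the last two facts did not use $\ell\le n$.

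Take $n=n_r$. By (2.18), (2.19), (3.11) and the Paley-Zygmund inequality,
$$P\big(2^{-r}M_n^{(r)}\ge c2^{r/2}\big)\ge c.$$
The rest of the series in (3.12) is independent of this event and is nonnegative with probability at least $1/2$. Since $V_n$ is bounded in probability, (i) follows.

In case (ii), $\ell(n_r)\ge cn_r$. Multiply (3.12), at $n=n_r$, by $2^r(nh_n)^{-1/2}$. The terms with $q\ge r$ then sum to a variable that is bounded by $C$ and, by (2.19), has variance at least $c$. By (2.18) and (3.11), the remaining terms have $L^2$ norm at most
$$C2^r\Big\{\sqrt{n_{r-1}/n_r}+(n_rh_{n_r})^{-1/2}\Big\}\le C2^{-r/2}.$$
So a subsequence of affine normalizations of $f_n(x)$ converges to a nondegenerate law with bounded support. By the convergence of types theorem, no affine normalization converges to $Z$. □

**Remark 3.1** For $\rho_k=k^{-a}$ with $a>4$, the rate in (3.7) is $(nh)^{-1/2}+h^{1-4/a}$. Its smallest order is $n^{-(a-4)/(3a-8)}$, reached at $h=n^{-a/(3a-8)}$.

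Geometrically decaying covariances are covered by $\rho_k=Ck^{-2}e^{-ck}$. The rate is then $(nh)^{-1/2}+h\log(1/h)$, with smallest order $(\log n/n)^{1/3}$. This is the square of the rate that Liang and Baek [7] obtained under their own conditions, as reported in [1, Remark 3.1]. By Theorem 3.2, it cannot be improved over $\mathcal P$. The same order appears for strongly mixing samples in Kuffner *et al.* [19].

**Remark 3.2** Lemma 2.3 holds for positively associated sequences with the same proof, and so do all our upper bounds under (A$_3$). Hence, under (2.1), the negative sign of the dependence does not improve the order of these bounds.

The sign does matter for slower decay. Writing the kernel of Theorem 3.3 as a difference of two bounded monotone functions gives $\operatorname{Var}f_n(x)\le C/(nh^2)$ for every NA sample. Together with the case $a=2$ of Theorem 3.3, this shows that the minimax risk stays of order $n^{-s/(s+1)}$ for $\rho_k=k^{-a}$ with $0<a\le2$.

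**Remark 3.3** The lower bound in Theorem 3.2 concerns the scaling by $\sigma$. For the scaling by the exact variance, we have proved the upper bound of Theorem 3.1, and the failure of normality for the small bandwidths of Theorem 3.4(ii). We do not claim that (3.1) is sharp for that scaling.
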